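# Retraining a Distributed Neural Observer on Its Own Estimates: Sharp Rates and a Commutation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network is considered in which each agent runs a consensus observer and repeatedly refits its model of the unknown dynamics, by least squares, to its own state estimate and the derivative of that estimate. We ask when this self-training recovers the true dynamics along the observed motion. The motion is assumed smooth and stationary. The model classes contain the true dynamics and have bounded derivatives up to order $m\ge2$, and the observer gain $k$ exceeds a fixed threshold. With exact fits to steady-state data and no disturbance, the model error after $p$ rounds is $O(k^{-m(1-(1-1/m)^p)})$, and it can stay at order $k^{-m}$ forever. Under the ordinary squared loss, the error tends to zero for all plants and all convex classes exactly when the gain matrix commutes with the Gram matrix of every sensor. The rate is then $(k\sqrt p)^{-m}$. Weighting the loss by the inverse gain makes this commutation unnecessary. Both rates are optimal in state dimension at least two. The upper bounds extend, with additive terms, to disturbances, inexact training, finite data windows, and event-triggered communication.

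## I. Introduction

In distributed state estimation, several sensors each measure part of the state of a system and exchange estimates with their neighbors to reconstruct all of it. For known linear dynamics, this can be done with exponentially vanishing error under event-triggered communication; see, e.g., [2]. For unknown nonlinear dynamics, the agents also need a model, and none of them has the state measurements needed to train one.

In [1], Zegers, Sun, Chowdhary, and Dixon give each agent a deep neural network (DNN) and train it on the pairs $(\hat x_i,\dot{\hat x}_i)$ produced by the agent's own observer. In their simulation, one round of training lowers the error by about 60%, and further rounds add little. Their stability theorem treats the inner network as an arbitrary function, so it does not show that training helps. There is room for doubt, because the labels are generated in part by the model that is being replaced. This paper asks whether repeated self-training finds the true dynamics, or whether it can preserve and even amplify its own mistakes.

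Alternating estimation and fitting has been studied for centralized observers. In [3], a Kalman-type filter is alternated with network training and assessed numerically. The authors of [4] prove practical convergence for a high-gain observer coupled to a Gaussian process. In [5], the asymptotic error of a high-gain observer is bounded by the prediction error of the best model, provided the identifier meets a stability requirement. Exact recovery is proved in [6] for a force with finitely many Fourier modes, and in [7] for finitely many parameters under nondegeneracy conditions; see also [8]. Results such as [9], [10] use online Lyapunov-based weight updates instead of refitting. To our knowledge, these works do not settle whether self-training converges at a fixed gain over a general nonlinear model class.

We answer this question for the observer of [1], with the whole network refitted in each round and held fixed between rounds. The plant is stationary, the gain is $kK$ with $k$ above a fixed threshold, and the model classes contain the true dynamics and have $m\ge2$ bounded derivatives. Errors are root-mean-square values along the motion. For exact steady-state training without disturbance, the results are as follows.

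1. For arbitrary classes, the state error is $O(k^{-1})$ before training, and round $p$ adds $(1-1/m)^{p-1}$ to the decay exponent. The first round thus gives $O(k^{-2})$, and later rounds approach $O(k^{-m-1})$.
2. For convex classes, the model error tends to zero at the rate $(k\sqrt p)^{-m}$ if $K$ commutes with each $C_i^\top C_i$, where $C_i$ is the output matrix of agent $i$. The same holds for every admissible $K$ if the loss is weighted by $K^{-1}$. No excitation condition or finite parametrization is needed.
3. In state dimension at least two, both rates are attained. Without convexity, a wrong model can be selected forever. Without commutation, the ordinary loss can make the true model repelling, however large $k$ is.

Several ingredients have classical counterparts. If the models were functions of time and were fitted perfectly, self-training would be a linear iterative learning scheme [11] with multiplier $s(sI+H)^{-1}$, where $H$ is the feedback matrix. The commutation condition plays a role similar to positive realness in pseudolinear regression [12]. The difficulty here is that the multiplier tends to the identity at high frequency, while each round also moves the points at which the model is evaluated. No contraction margin is available to absorb that movement.

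Section II fixes notation, and Sections III and IV state the assumptions and the goal. Section V describes the observer and its training. Section VI proves the upper bounds, Section VII gives the matching examples, and Section VIII concludes.

## II. Preliminaries

### A. Notation and Graphs

The Euclidean norm and its induced norms are written $|\cdot|$, and $\otimes$ is the Kronecker product. There are $N\ge2$ agents on a connected undirected graph with weights $a_{ij}$ and Laplacian $L$. A vector without an agent index is the stack of the agents' vectors. A tuple of maps $g=(g_1,\dots,g_N)$ acts on a stacked vector block by block, and a single map $f$ acts on each block.

### B. Stationary Signals

Let $\varphi_t$, $t\in\mathbb R$, be a continuous flow on a compact metric space $\Omega$, with an invariant probability measure $\mu$. A *signal* is a continuous vector-valued function $y$ on $\Omega$. Its derivative is $\dot y(\xi)\triangleq\frac{d}{dt}y(\varphi_t\xi)|_{t=0}$. A signal is $C^j$ if its first $j$ derivatives exist and are signals.

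Fix a symmetric positive definite $Q\in\mathbb R^{n\times n}$, which will weight the training loss. Let $\langle a,b\rangle\triangleq\int a^\top Qb\,d\mu$, summed over blocks for stacked signals, and let $\|\cdot\|$ be the associated norm. Let $\|y\|_\infty\triangleq\max_\Omega|y|$. By invariance of $\mu$, all $C^1$ signals satisfy

$$\langle\dot a,b\rangle=-\langle a,\dot b\rangle. \tag{1}$$

Hence $\|y^{(l)}\|^2\le\|y^{(l-1)}\|\,\|y^{(l+1)}\|$. This log-convexity gives, for a $C^j$ signal,

$$\|y^{(l)}\|\le\|y\|^{1-l/j}\,\|y^{(j)}\|^{l/j},\qquad 0\le l\le j. \tag{2}$$

## III. System Dynamics and Network Topology

The plant and the measurement of agent $i$ are

$$\dot x_0=f(x_0)+d,\qquad y_i=C_ix_0,$$

where $x_0\in\mathbb R^n$, $f$ is unknown, and $C_i$ is known. Fix an integer $m\ge2$ and a bound $B\ge2$. Let $\mathcal B$ be the set of $C^m$ maps $g:\mathbb R^n\to\mathbb R^n$ with $|g(0)|\le B$ and $|D^jg|\le B$ everywhere for $1\le j\le m$.

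**Assumption 1.** There are a point $\xi_0\in\Omega$ and a $C^{m+1}$ signal $x$ such that $x_0(t)=x(\varphi_t\xi_0)$ and $\|x^{(j)}\|_\infty\le B$ for $0\le j\le m+1$. The time average of every signal along $\varphi_t\xi_0$ converges to its $\mu$-average.

This covers smooth periodic and quasiperiodic motions. It also covers almost every trajectory of an ergodic measure on a compact invariant set of a smooth system.

**Assumption 2.** Agent $i$ selects its models from a class $\mathcal F_i$ with $f\in\mathcal F_i\subseteq\mathcal B$.

Hyperbolic tangent DNNs with a fixed architecture and bounded weights lie in $\mathcal B$ for a suitable $B$. If the physical dynamics are not in the classes, take $f$ to be a common approximation and include the remainder in $d$. Write

$$\mathcal F\triangleq\textstyle\prod_i\mathcal F_i,\qquad \mathbf x\triangleq1_N\otimes x,\qquad \eta\triangleq\|\dot{\mathbf x}-f(\mathbf x)\|,$$

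so that $\eta$ measures the disturbance.

**Assumption 3.** The observer gain is $K_1=kK$, where $k>0$, $K$ is symmetric, $QK=KQ$, and

$$H_0\triangleq\operatorname{diag}(KC_i^\top C_i)+L\otimes K\quad\text{satisfies}\quad\tfrac12(H_0+H_0^\top)\ge I. \tag{3}$$

Condition (3) is the matrix inequality of [1], normalized so that $k$ is its margin. It implies $K>0$. Indeed, $H_0=(I_N\otimes K)P$, where $P$ is positive semidefinite and invertible. Thus $H_0$ is similar to $P^{1/2}(I_N\otimes K)P^{1/2}$, whose eigenvalues must be positive. Both $Q=I$ and $Q=K^{-1}$ are therefore allowed.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They and the threshold $k_0\ge2B$ depend only on $L$, the $C_i$, $K$, $Q$, $B$, and $m$. In particular, they do not depend on $k$, the round, or the classes.

## IV. Objective

For a tuple of models $g\in\mathcal F$, define the model error

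$$E(g)\triangleq\|g(\mathbf x)-f(\mathbf x)\|.$$

This compares the models with $f$ on the states that the plant visits. The agents cannot evaluate it. The objective is to determine how $E$ and the state estimation error behave under repeated self-training, and when they tend to zero with $k$ fixed.

## V. Observer Development

With model $g_i$, the observer of [1] is

$$\dot{\hat x}_i=g_i(\hat x_i)+K_1\big(z_i-C_i^\top(C_i\hat x_i-y_i)\big),\qquad z_i\triangleq\sum_ja_{ij}(\tilde x_j-\tilde x_i), \tag{4}$$

where $\tilde x_i$ is the estimate that agent $i$ last broadcast. The agent broadcasts when

$$\phi_1|\tilde x_i-\hat x_i|^2\ge\phi_2|z_i|^2+\epsilon/N. \tag{5}$$

Here $\phi_1=\frac{k_2}2+\frac\kappa2|L\otimes K_1|^2$ and $\phi_2=k_2/(4|L|^2)$, with positive parameters $k_2,\kappa,\epsilon$. After collecting data on a window $[t',t'']$, the agents choose new models $\gamma\in\mathcal F$ to minimize

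$$\frac1{t''-t'}\int_{t'}^{t''}\sum_i\big|Q^{1/2}\big(\dot{\hat x}_i-\gamma_i(\hat x_i)\big)\big|^2dt. \tag{6}$$

Each agent can minimize its own term. The loss in [1] has $Q=I$.

We first analyze the steady state under continuous communication, allowing a training tolerance. Theorem 3 shows that this tolerance also accounts for (5) and for finite windows. Let $H\triangleq kH_0$. The steady-state estimate is the signal $\bar x=\mathbf x+e$, where

$$\dot e+He=w,\qquad w\triangleq g(\mathbf x+e)-\dot{\mathbf x}. \tag{7}$$

**Lemma 1.** *Let Assumptions 1–3 hold, $k\ge k_0$, and $g\in\mathcal B^N$. Then (7) has a unique $C^1$ solution $e$. It is $C^{m+1}$, and $\|e^{(j)}\|_\infty\le C/k$ for $0\le j\le m$. Moreover, $W\triangleq\|w\|\le C$, and*

$$\|e^{(j)}\|\le CW^{1-j/m}/k\qquad(0\le j\le m), \tag{8}$$

$$\|\dot e\|\le C\|e\|^{m/(m+1)}, \tag{9}$$

$$|W-E(g)|\le\eta+W/2. \tag{10}$$

*Proof.* By (3), $|\exp(-Ht)|\le\exp(-kt)$ for $t\ge0$. For a signal $y$, the only $C^1$ signal satisfying $\dot e+He=y$ is therefore

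$$Ry\triangleq\int_0^\infty\exp(-Ht)\,(y\circ\varphi_{-t})\,dt.$$

We have $\|Ry\|_\infty\le\|y\|_\infty/k$ and, by invariance, $\|Ry\|\le C\|y\|/k$. Since $g$ is $B$-Lipschitz, the map $e\mapsto R(g(\mathbf x+e)-\dot{\mathbf x})$ is a contraction in the supremum norm with ratio at most $1/2$. This gives existence, uniqueness, $\|e\|_\infty\le C/k$, and $\|w\|_\infty\le C$.

If $e$ is $C^j$ with $j\le m$, then so is $w$. Hence $e$ is $C^{j+1}$ and $e^{(j)}=Rw^{(j)}$. Once the lower derivatives are bounded, the chain rule gives $|w^{(j)}|\le B|e^{(j)}|+C$. By induction, $\|e^{(j)}\|_\infty\le C/k$ and $\|w^{(j)}\|_\infty\le C$ for $j\le m$. It follows that $e^{(m+1)}=w^{(m)}-He^{(m)}$ is bounded by $C$.

Applying (2) to $w$ gives (8), and applying it to $e$ gives (9). Finally, $|W-E(g)|\le\eta+C\|e\|\le\eta+CW/k$, which gives (10). ∎

For models $g^0,g^1,\dots\in\mathcal F$, let $e^p,\bar x^p,w^p,W_p,E_p$ denote the corresponding quantities, and let

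$$J_p(\gamma)\triangleq\|\dot{\bar x}^p-\gamma(\bar x^p)\|^2.$$

The models form a *self-training sequence with tolerance* $\tau\ge0$ if, for every $p$,

$$J_p(g^{p+1})\le\inf_{\gamma\in\mathcal F}J_p(\gamma)+\tau^2. \tag{11}$$

The initial model is arbitrary. The sequence is *exact* if $\tau=0$.

To describe one round, define the training residual $r$ and the effect $s$ of moving the evaluation points by

$$r\triangleq\dot{\bar x}^p-g^{p+1}(\bar x^p),\qquad s\triangleq g^{p+1}(\bar x^{p+1})-g^{p+1}(\bar x^p).$$

Substitution into (7) gives

$$\dot e^{p+1}+He^{p+1}=w^{p+1}=\dot e^p-r+s. \tag{12}$$

On the same data, the old model and the true model have residuals

$$\dot{\bar x}^p-g^p(\bar x^p)=-He^p,\qquad \dot{\bar x}^p-f(\bar x^p)=\dot e^p+b, \tag{13}$$

where $b\triangleq\dot{\mathbf x}-f(\bar x^p)$ satisfies $\|b\|\le\eta+C\|e^p\|$.

## VI. Stability Analysis

Let $\theta\triangleq1-1/m$ and $\nu\triangleq\eta+\tau$. The first result makes no assumption on the shape of the classes.

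**Theorem 1.** *Let Assumptions 1–3 hold and $k\ge k_0$. Every self-training sequence with tolerance $\tau$ satisfies*

$$E_p+k\|e^p\|\le C\big(k^{-m(1-\theta^p)}+\nu\big)\qquad\text{for all }p\ge0.$$

*Proof.* Comparing with $f$ in (11) gives $\|r\|\le\|\dot e^p\|+\|b\|+\tau$. Also, $\|s\|\le C(\|e^p\|+\|e^{p+1}\|)$. By (12),

$$W_{p+1}\le2\|\dot e^p\|+C\|e^p\|+C\|e^{p+1}\|+\nu.$$

By (8), the third term is at most $W_{p+1}/2$. Using (8) and $W_p\le C$ for the first two terms yields

$$W_{p+1}\le C\big(W_p^\theta/k+\nu\big).$$

Put $\lambda_p\triangleq k^{-m(1-\theta^p)}$, so that $\lambda_0=1$ and $\lambda_p^\theta/k=\lambda_{p+1}$. Young's inequality gives $\nu^\theta/k\le\nu+k^{-m}\le\nu+\lambda_{p+1}$. Thus $W_p\le M(\lambda_p+\nu)$ implies

$$W_{p+1}\le C(2M^\theta+1)(\lambda_{p+1}+\nu).$$

Since $\theta<1$, a large constant $M$ satisfies both $C(2M^\theta+1)\le M$ and $W_0\le M$. By induction, $W_p\le M(\lambda_p+\nu)$ for all $p$. The claim follows from (8) and (10). ∎

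Even when $\nu=0$, this bound stops at $k^{-m}$. To go further, consider the condition

$$QK\,C_i^\top C_i=C_i^\top C_i\,QK\qquad\text{for every }i. \tag{14}$$

It always holds for $Q=K^{-1}$. For $Q=I$, it is a restriction on the gain.

**Theorem 2.** *Let Assumptions 1–3 and (14) hold, let $k\ge k_0$, and let each $\mathcal F_i$ be convex. Put $\bar\nu\triangleq\nu+(\nu/k^2)^{m/(m+2)}$. Every self-training sequence with tolerance $\tau$ satisfies*

$$E_p+k\|e^p\|\le C\big((k\sqrt p)^{-m}+\bar\nu\big)\qquad\text{for all }p\ge C\ln k. \tag{15}$$

*If $\nu=0$, then for the same $p$,*

$$\Big(\frac1p\sum_{j=p}^{2p-1}\|e^j\|^2\Big)^{1/2}\le C(k\sqrt p)^{-m-1}. \tag{16}$$

*Proof.* Let $h_p\triangleq\|He^p\|$, so that $ck\|e^p\|\le h_p\le Ck\|e^p\|$. By (14) and $QK=KQ$, the matrix $(I_N\otimes Q)H$ is symmetric. Then (1) gives $\langle\dot e^p,He^p\rangle=0$, and therefore

$$W_p^2=\|\dot e^p\|^2+h_p^2. \tag{17}$$

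We use the Lyapunov function $V_p\triangleq\|\dot e^p\|^2+\frac12h_p^2$, which lies between $W_p^2/2$ and $W_p^2$.

*Step 1: the fit.* The closure of $\{\gamma(\bar x^p):\gamma\in\mathcal F\}$ in $L^2(\mu)$ is convex. Let $r^\star$ be the difference between $\dot{\bar x}^p$ and its projection onto this set. By the projection inequality, the residual $r_\gamma$ of any $\gamma\in\mathcal F$ satisfies

$$\|r_\gamma\|^2\ge\|r^\star\|^2+\|r_\gamma-r^\star\|^2.$$

Taking $\gamma=g^{p+1}$, $g^p$, and $f$ in turn, and using (11) and (13), gives

$$\|r-r^\star\|\le\tau,\qquad\|r^\star\|\le h_p,\qquad\|r^\star\|^2\le\langle r^\star,\dot e^p+b\rangle. \tag{18}$$

By the last inequality,

$$\|\dot e^p-r^\star\|^2\le\|\dot e^p\|^2-\|r^\star\|^2+2\langle r^\star,b\rangle\le\|\dot e^p\|^2+\|b\|^2.$$

Combining this with the first inequality and $\|b\|\le\eta+Ch_p/k$ gives

$$\|\dot e^p-r\|^2\le\|\dot e^p\|^2+2\tau\|\dot e^p\|+C\nu^2+Ch_p^2/k^2. \tag{19}$$

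*Step 2: the movement of the data.* Let $\delta\triangleq e^{p+1}-e^p$. Then

$$\|s\|\le C\|\delta\|\le C(h_p+h_{p+1})/k.$$

The individual derivatives $\dot e^p$ and $\dot e^{p+1}$ may be much larger than $h_p+h_{p+1}$, but their difference is controlled. Indeed, (12) gives $\dot\delta=-He^{p+1}-r+s$, so by (18),

$$\|\dot\delta\|\le C(h_p+h_{p+1}+\tau).$$

Next,

$$\dot s=Dg^{p+1}(\bar x^{p+1})\dot\delta+\big(Dg^{p+1}(\bar x^{p+1})-Dg^{p+1}(\bar x^p)\big)\dot{\bar x}^p.$$

Since $m\ge2$ and $\|\dot{\bar x}^p\|_\infty\le C$, we obtain $\|\dot s\|\le C(\|\dot\delta\|+\|\delta\|)$. Integrating by parts with (1),

$$\langle w^{p+1},s\rangle=\langle He^{p+1},s\rangle-\langle e^{p+1},\dot s\rangle\le\frac Ck\big(h_p^2+h_{p+1}^2+\tau^2\big). \tag{20}$$

*Step 3: dissipation.* By (12), $W_{p+1}^2\le\|\dot e^p-r\|^2+2\langle w^{p+1},s\rangle$. Substitute (17), (19), and (20). Take $k_0$ large enough that the coefficients of $h_p^2$ and $h_{p+1}^2$ on the right are at most $1/4$. The result is

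$$V_{p+1}\le V_p-\tfrac14h_p^2+C\nu\big(\sqrt{V_p}+\nu\big). \tag{21}$$

Either $h_p^2\ge V_p$ or $\|\dot e^p\|^2\ge V_p/2$. Moreover, (9) gives $h_p\ge ck\|\dot e^p\|^{1+1/m}$. In both cases,

$$h_p^2\ge c\,\Psi(V_p),\qquad\Psi(V)\triangleq\min\{V,\;k^2V^{1+1/m}\}.$$

*Step 4: the rate.* Let $M$ be a large constant. If $\sqrt{V_j}>M\bar\nu$, then $\nu\le\sqrt{V_j}/M$ and $\nu\le k^2(\sqrt{V_j}/M)^{1+2/m}$. The last term of (21) is then at most $C\Psi(V_j)/M$, and hence

$$V_{j+1}\le V_j-c\,\Psi(V_j). \tag{22}$$

If $\sqrt{V_j}\le M\bar\nu$, then (21) gives $V_{j+1}\le C\bar\nu^2$. Since $V$ decreases whenever it exceeds $M^2\bar\nu^2$, it stays below $C\bar\nu^2$ from then on.

It remains to treat the case in which (22) holds for all $j<p$. While $V_j\ge k^{-2m}$, the decay is geometric. As $V_0\le C$, we have $V_j\le k^{-2m}$ after at most $C\ln k$ rounds. After that, $V_{j+1}\le V_j(1-ck^2V_j^{1/m})$, so

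$$V_{j+1}^{-1/m}\ge V_j^{-1/m}+ck^2/m$$

as long as $V_{j+1}>0$. Thus $V_p\le C(k^2p)^{-m}$ for $p\ge C\ln k$. Now (15) follows from (8) and (10).

If $\nu=0$, summing (21) gives $\sum_{j\ge p}h_j^2\le4V_p$, which proves (16). ∎

**Remark 1.** The requirements on $k_0$ in Lemma 1 and Theorems 1 and 2 involve only the bounds for $m=2$. For a smooth motion and convex combinations of bounded-weight hyperbolic tangent DNNs of one architecture, (15) therefore holds for every $m$ at a single gain. When $\nu=0$, the errors then decay faster than every power of $p$.

**Remark 2.** The networks of one architecture generally form a nonconvex set $\mathcal D\subseteq\mathcal B$. Width compensates for this, by Maurey's sampling argument [13]. Take $\mathcal F_i=\operatorname{conv}\mathcal D$. Replacing a convex combination by the average of $q$ independent samples from it raises the expected loss by at most $C/q$. Such an average is a DNN of the same depth and $q$ times the width. Least squares over these averages thus satisfies (11) with $\tau^2=C/q$. Under (14) and with $\eta=0$, the limiting error tends to zero as $q\to\infty$ at a fixed gain.

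The next theorem connects these bounds to the implemented algorithm.

**Theorem 3.** *Let Assumptions 1–3 hold. Fix $k\ge k_0$, $k_2$, $\epsilon$, the initial estimates, and numbers $\tau_p\in(0,1]$. There are trigger parameters $\kappa_p$ and times $0=t_0<t_0'<t_1<t_1'<\cdots$ tending to infinity, independent of the models, with the following property.*

*Suppose that (4) and (5) run on $[t_p,t_{p+1})$ with $g=g^p\in\mathcal F$ and $\kappa=\kappa_p$. Suppose also that $g^{p+1}$ minimizes (6) on $[t_p',t_{p+1}]$ to within $\tau_p^2/2$. Then (11) holds with $\tau=\tau_p$, and the $Q$-weighted mean-square state error on that window differs from $\|e^p\|^2$ by at most $\tau_p^2$.*

*If the flow is uniquely ergodic, as for a periodic orbit, and $\tau_p$ is constant, then $\kappa_p$, $t_p'-t_p$, and $t_{p+1}-t_p'$ can be chosen independent of $p$.*

*Proof.* Here $C'$ may depend on the fixed gains and initial estimates, but not on $p$, $\kappa$, or the models. Evaluate signals along $\varphi_t\xi_0$. In round $p$, let $\Delta\triangleq\hat x-\bar x^p$ and $\tilde e\triangleq\tilde x-\hat x$. Then

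$$\dot\Delta=-H\Delta+g^p(\bar x^p+\Delta)-g^p(\bar x^p)-(L\otimes K_1)\tilde e.$$

Between broadcasts, (5) gives $\phi_1|\tilde e|^2\le\phi_2|z|^2+\epsilon$, where $z=-(L\otimes I_n)(e^p+\Delta+\tilde e)$. For large $\kappa$, it follows that $|\tilde e|\le C'\kappa^{-1/2}(1+|\Delta|)$. Using (3) and $k\ge2B$, we obtain, almost everywhere,

$$\tfrac d{dt}|\Delta|\le-\tfrac k4|\Delta|+C'\kappa^{-1/2},$$

and therefore

$$|\Delta(t)|+|\dot\Delta(t)|\le C'\big(\exp(-k(t-t_p)/4)\,|\Delta(t_p)|+\kappa^{-1/2}\big).$$

In particular, $\dot{\hat x}$ is bounded. Since $\epsilon>0$, broadcasts cannot accumulate.

If $|\Delta|\le1$ at the end of the preceding round, Lemma 1 gives $|\Delta(t_p)|\le C'$. By induction, we can thus choose $\kappa_p$ and $t_p'-t_p\ge1$ to make $|\Delta|+|\dot\Delta|$ as small as desired on the data window. We choose them so that replacing $\hat x$ by $\bar x^p$ changes (6) by at most $\tau_p^2/8$ for every $\gamma\in\mathcal B^N$, and likewise for the mean-square state error.

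After this replacement, the integrands are scalar signals indexed by $(g^p,\gamma)$. By the contraction in Lemma 1 and by (7), they depend Lipschitz continuously, in the supremum norm, on the restrictions of $g^p$ and $\gamma$ to a fixed ball. The Arzelà–Ascoli theorem shows that they form a totally bounded family. By Assumption 1, their time averages starting at $t_p'$ therefore converge uniformly over the family. Choose $t_{p+1}$ so that each is within $\tau_p^2/8$ of its $\mu$-average.

Now (6) is within $\tau_p^2/4$ of $J_p(\gamma)$ for all $\gamma$, which gives (11). The claim about the state error follows in the same way. Under unique ergodicity, time averages also converge uniformly in the starting time, which proves the last statement. ∎

The bounds of Theorem 2 do not depend on the initial model, so they can be applied starting from round $\lfloor p/2\rfloor$. Under its hypotheses, with $\eta=0$ and $\tau_p=2^{-p}$, the event-triggered algorithm achieves $E_p=O(p^{-m/2})$ at a fixed gain. This construction tightens the trigger from round to round. For a fixed trigger, the guarantee includes a nonzero tolerance.

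## VII. Worst-Case Examples

The following examples work for every network and every pair $K,Q$ allowed by Assumption 3. The classes differ between agents and may depend on $k$ and $p$. They are worst cases within Assumption 2 and are not tied to a particular DNN architecture.

**Theorem 4.** *Let $n\ge2$, let Assumption 3 hold, and let $k\ge k_0$. There is a periodic plant satisfying Assumption 1 with $d=0$ for which exact self-training behaves as follows. All classes satisfy Assumption 2.*

*(a) For some classes with at most two members each, a wrong initial model is selected in every round, with $E_p\ge ck^{-m}$ and $\|e^p\|\ge ck^{-m-1}$.*

*(b) If (14) fails, there are convex classes, not all singletons, and a number $\rho\ge ck^{-m}$ such that every sequence satisfies $E_{p+1}\ge\min\{\rho,(1+c)E_p\}$ for all $p$.*

*(c) For each $p\ge1$, there are convex classes and an initial model with $E_j\ge c(k\sqrt p)^{-m}$ and $\|e^j\|\ge c(k\sqrt p)^{-m-1}$ for all $j\le2p$.*

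*(d) For each $p\ge0$ there is $c_p>0$ such that, for all sufficiently large $k$, some convex classes and initial model give $\min\{E_p,k\|e^p\|\}\ge c_pk^{-m(1-\theta^p)}$.*

*Proof.* Let $\Omega=\mathbb R/2\pi\mathbb Z$, $\varphi_t\xi=\xi+t$, and $x(\xi)=(\cos\xi,\sin\xi,0,\dots,0)^\top$. Take $f(x)=Ax$, where the skew-symmetric matrix $A$ generates this rotation and $|A|=1$.

Let $(\varrho,\vartheta)$ be polar coordinates for the first two components of $\mathbb R^n$. Fix a smooth function $\chi$ supported in $[1/2,2]$ with $\chi(1)=1$. For an integer $\omega\ge1$, put $\chi_\omega\triangleq\chi(\varrho)\exp(\mathrm i\omega\vartheta)$. Then $|D^j\chi_\omega|\le C\omega^j$ for $j\le m$.

Only one agent $i$ learns, and the others have the class $\{f\}$. For $v\in\mathbb C^n$, let $\mathbf v$ be the stacked vector with $v$ in block $i$ and zeros elsewhere.

*A single frequency.* Fix $v$ with $v^*Qv=2$, and give agent $i$ the models

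$$g_\zeta=f+\operatorname{Re}(\zeta v\chi_\omega),\qquad\zeta\in\mathbb C,\quad|\zeta|\le\rho\triangleq c\,\omega^{-m}.$$

For small $c$, they form a convex subset of $\mathcal B$, and the model error is $|\zeta|$. Suppose $\omega\ge\Lambda k$ for a large constant $\Lambda$. The constants in the $O(\cdot)$ terms below do not depend on $\Lambda$.

Equation (7) becomes

$$\dot e+(H-I_N\otimes A)e=\operatorname{Re}\big(\zeta\mathbf v\exp(\mathrm i\omega\xi)\big)+O(\rho\omega\|e\|_\infty).$$

The symmetric part of $H-I_N\otimes A$ is at least $kI$, and $\rho\omega\le C/\omega$. The last term therefore contributes at most $C\|e\|_\infty/(k\omega)$ to $e$. Also,

$$(\mathrm i\omega I+H-I_N\otimes A)^{-1}=(\mathrm i\omega)^{-1}I+O(k/\omega^2).$$

Hence, uniformly on $\Omega$,

$$e=\operatorname{Re}\Big(\frac{\zeta\mathbf v}{\mathrm i\omega}\exp(\mathrm i\omega\xi)\Big)+O\Big(\frac{k|\zeta|}{\omega^2}\Big),\qquad\text{so}\quad\|e\|\ge\frac{|\zeta|}{2\omega}. \tag{23}$$

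Define the real-linear map $U\zeta'\triangleq\operatorname{Re}(\zeta'v\chi_\omega(\bar x_i))$. By (23), it is within $O(\rho)=O(\omega^{-2})$ of the isometry $\zeta'\mapsto\operatorname{Re}(\zeta'v\exp(\mathrm i\omega\xi))$. The adjoint of this isometry sends $\operatorname{Re}(a\exp(\mathrm i\omega\xi))$ to $\frac12v^*Qa$.

By (13), agent $i$'s loss for the candidate $\zeta'$ is $\|U(\zeta-\zeta')-(He)_i\|^2$. Up to an additive constant, this equals $\|U(\zeta'-\zeta^\sharp)\|^2$, where $\zeta^\sharp$ is the unconstrained minimizer. The normal equations and (23) give

$$\zeta^\sharp=\Big(1+\mathrm i\beta\frac k\omega+O\Big(\frac{k^2}{\omega^2}\Big)\Big)\zeta,\qquad\beta\triangleq\tfrac12v^*QK(C_i^\top C_i+L_{ii}I)v. \tag{24}$$

The minimizer $\zeta^+$ over the disc is $\zeta^\sharp$ if that point is feasible, and otherwise lies on the boundary. Thus

$$|\zeta^+|=\min\Big\{\rho,\ \Big(1-\frac k\omega\operatorname{Im}\beta+O\Big(\frac{k^2}{\omega^2}\Big)\Big)|\zeta|\Big\}. \tag{25}$$

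*Part (a).* Take $\omega=\lceil\Lambda k\rceil$, restrict the class to $\zeta\in\{0,\rho\}$, and start at $\rho$. By (24), $|\zeta^\sharp-\rho|\le\rho/4$ for large $\Lambda$. Since $U$ is nearly isometric, $\rho$ has strictly smaller loss than $0$. It is selected in every round, and (23) bounds the state error from below.

*Part (b).* If (14) fails for agent $i$, then $S\triangleq QK(C_i^\top C_i+L_{ii}I)$ is not symmetric. For $v=v_1+\mathrm iv_2$ with real $v_1,v_2$, we have $\operatorname{Im}(v^*Sv)=v_1^\top(S-S^\top)v_2$. We can therefore choose $v$ with $\operatorname{Im}\beta<0$. Taking $\omega=\lceil\Lambda k\rceil$ in (25), with $\Lambda$ large and fixed, proves the claim.

*Part (c).* Take $v$ real, so that $\beta$ is real, and let $\omega=\lceil\Lambda k\sqrt p\,\rceil$. For large $\Lambda$, (25) gives $|\zeta^+|\ge(1-\frac1{4p})|\zeta|$. Starting from $\zeta=\rho$, we have $|\zeta|\ge\rho/2$ for $2p$ rounds. Now apply (23).

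*Part (d).* Fix $p$ and let $k\to\infty$. Constants in this part may depend on $p$. Put $\omega_l\triangleq\lceil k^{1-\theta^l}\rceil$ for $0\le l\le p$. Then $\omega_0=1$, $\omega_l=o(\omega_{l+1})$, and $\omega_p=o(k)$. Moreover, $\omega_l^{1-m}/k$ has the same order as $\omega_{l+1}^{-m}$.

Let $v$ be a real eigenvector of $Q$ with $v^\top Qv=2$, and define

$$\psi_0\triangleq v\operatorname{Re}\chi_{\omega_0},\qquad\psi_l\triangleq v\big(\operatorname{Re}\chi_{\omega_l}-\operatorname{Im}\chi_{\omega_{l-1}}\big)\quad(1\le l\le p).$$

The signals $\psi_l(x)$ are orthogonal, with norms $1$ or $\sqrt2$. Give agent $i$ the convex class of maps $f+\sum_l\alpha_l\psi_l$ with $|\alpha_l|\le c\,\omega_l^{-m}$, which lies in $\mathcal B$ for small $c$. Start with $\alpha_0$ at its upper limit and the other coefficients zero. We show by induction that in round $j\le p$, the coefficient $|\alpha_j|$ has order $\omega_j^{-m}$.

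Suppose this holds in round $j<p$, and omit the round index from signals. By Theorem 1 and (10), $W_j$ and all the coefficients are $O(\omega_j^{-m})$. Let $u\triangleq g^j(\mathbf x)-f(\mathbf x)$. Using this bound for $l\le j$ and the constraints on $\alpha_l$ for $l>j$, we find

$$\dot u=-\alpha_j\omega_j\mathbf v\sin\omega_j\xi+o(\omega_j^{1-m})$$

in the norm $\|\cdot\|$. By the chain rule and (8),

$$\|\dot w-\dot u\|\le C(\|e\|+\|\dot e\|)\le C\omega_j^{1-m}/k,\qquad\|\ddot e\|\le C\omega_j^{2-m}/k.$$

Both bounds are $o(\omega_j^{1-m})$. Since $H\dot e=\dot w-\ddot e$,

$$\dot e=-\frac{\alpha_j\omega_j}kH_0^{-1}\mathbf v\sin\omega_j\xi+o(\omega_{j+1}^{-m}).$$

The new coefficients are fitted to $y\triangleq\dot{\bar x}_i-f(\bar x_i)=\dot e_i-Ae_i$, whose norm is $O(\omega_{j+1}^{-m})$. The term $Ae_i$ contributes $o(\omega_{j+1}^{-m})$ to $\langle y,\psi_{j+1}(x)\rangle$. For $j\ge1$, this follows from $\|e\|\le C\omega_j^{-m}/k$ and $\omega_j\to\infty$. For $j=0$, it follows from $e=H^{-1}u+O(k^{-2})$, because $u$ is a multiple of $\mathbf v\cos\xi$. Consequently,

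$$\langle y,\psi_{j+1}(x)\rangle=\frac{\alpha_j\omega_j}{2k}\,\mathbf v^\top(I_N\otimes Q)H_0^{-1}\mathbf v+o(\omega_{j+1}^{-m}).$$

The quadratic form is positive, since $v$ is an eigenvector of $Q$ and $H_0^{-1}$ has positive definite symmetric part. The inner product therefore has order $\omega_{j+1}^{-m}$.

With the orthogonal regressors $\psi_l(x)$, least squares would clip each normalized inner product to its allowed interval. The new $|\alpha_{j+1}|$ would then have order $\omega_{j+1}^{-m}$. The actual regressors $\psi_l(\bar x_i)$ differ from these by $O(\omega_p/k)=o(1)$. Both problems are uniformly strongly convex and have zero as a feasible point, so both minimizers are $O(\|y\|)$. At such points the two gradients differ by $o(\|y\|)$, and hence so do the two minimizers. This completes the induction.

Thus $E_p\ge c\,\omega_p^{-m}$. Finally, (8) gives $\|\dot e^p\|=o(\omega_p^{-m})$. By (7) and (10), $\|He^p\|\ge W_p-\|\dot e^p\|\ge c\,\omega_p^{-m}$. ∎

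**Corollary 1.** *Let Assumption 3 hold and fix $k\ge k_0$. Then (14) holds if and only if $E_p\to0$ for every exact self-training sequence, for all disturbance-free plants and convex classes satisfying Assumptions 1 and 2.*

*Proof.* Theorem 2 gives convergence under (14). If (14) fails, then $n\ge2$, and Theorem 4(b) applies. ∎

The simulation in [1] uses $Q=I$ and three sensors that each measure one coordinate. There, (14) says that the gain is diagonal, which is true of the reported gain. A small symmetric off-diagonal perturbation preserves (3) after rescaling but violates (14). The inequality used to design the observer therefore does not ensure that self-training converges.

**Remark 3.** A gain that merely stabilizes the observer is also insufficient. Take $n=1$, $K=Q=C_i=1$, $x_0\equiv0$, and $f(x)=Bx$. Give all agents the class $\{Bx+\alpha:|\alpha|\le B\}$ and the same initial $\alpha\ne0$. Under continuous communication, the observer is exponentially stable for $k>B$, with steady error $\alpha/(k-B)$. One round replaces $\alpha$ by $-B\alpha/(k-B)$, clipped to $[-B,B]$. For $B<k<2B$, the model error grows until it reaches the boundary of the class.

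## VIII. Conclusion

For a smooth stationary plant and a sufficiently large gain, training an observer on its own estimates improves the worst-case order of its error, down to the level of the disturbance and the training tolerance. Most of the improvement comes in the first few rounds. With convex classes, exact training, and no disturbance, recovery of the dynamics along the motion is guaranteed precisely under condition (14). Weighting each agent's loss by the inverse of the observer gain enforces this condition and requires no additional communication.

The analysis assumes that training reaches a near-minimal loss, and it does not show that a particular optimizer does so. It also leaves open the effects of measurement noise and of adapting the outer weights between rounds as in [1]. Step 2 in the proof of Theorem 2 uses second derivatives, so convergence for convex classes of ReLU networks remains open as well.
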